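# Second-Order Type I Error of the Robust Kullback-Leibler Divergence Test and the Cost of Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust universal hypothesis testing, one decides whether real-valued samples come from a distribution within Lévy distance $\delta$ of a continuous nominal distribution. Yang and Chen showed that comparing the robust Kullback-Leibler divergence (KLD) of the empirical distribution with a threshold $\eta$ gives type I error exponent $\eta$. This paper determines the next term. For fixed $0<\delta<1$ and $0<\eta<\log(1/\delta)$, the worst-case type I error probability is $\exp\{-n\eta+\kappa n^{1/3}+o(n^{1/3})\}$, where $\kappa>0$ is the value of an explicit variational problem. On a finite alphabet, the excess over $e^{-n\eta}$ is at most polynomial. At every sample size, the test minimizes the type I error among all tests that satisfy the optimal exponential bound on the type II error uniformly over the alternatives. Moreover, every test loses order $n^{1/3}$ in the logarithm of one of its error probabilities, even on a shrinking neighborhood of a suitably chosen continuous alternative.

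## I. Introduction

The Kullback-Leibler divergence (KLD) governs the exponential decay of error probabilities in hypothesis testing. It also serves as a test statistic. Hoeffding [1] tested a nominal distribution on a finite alphabet against an unknown alternative by comparing the empirical KLD with a threshold $\eta$. With $k$ letters there are at most $(n+1)^k$ empirical distributions, so the type I error probability is at most $(n+1)^ke^{-n\eta}$. Ignorance of the alternative thus costs only a polynomial factor.

This counting argument is unavailable on the real line. Zeitouni and Gutman [2] replaced it by Sanov's theorem and obtained a weakened form of optimality. Liu and Tewfik [4] took the same route for null hypotheses given by a band of distribution functions. Yang and Chen [3] introduced the robust KLD, the divergence from a distribution to a Lévy ball. They proved that it is weakly continuous and deduced the exact error exponents of the resulting test. Kernel tests for other uncertainty sets are studied in [5]. The error exponents in these works are first-order results. Second-order results for Hoeffding's test, such as [6], concern finite alphabets.

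This paper asks what replaces the factor $(n+1)^k$ for the robust KLD. For a continuous nominal distribution, a fixed radius $0<\delta<1$ and a threshold $0<\eta<\log(1/\delta)$, the answer is $\exp\{(\kappa+o(1))n^{1/3}\}$ with

$$\kappa=\frac32\,\sup_\varphi\int_0^1\Big(\frac{\varphi'^2}{\varphi}\Big)^{1/3}du .$$

The supremum is over densities on $[0,1]$ that have KLD $\eta$ from the uniform density and whose peaks are flat over a vertical section of the Lévy ball. To our knowledge, no estimate beyond the exponent was available for this test. We also prove a bound valid for all $n\ge1/\delta$, and two converses that apply to arbitrary tests.

The analysis reduces to a Shtarkov integral [7] over piecewise monotone densities. The order $n^{1/3}$ is familiar for monotone classes. It appears in Shamir's coding bounds for monotone distributions [8]. For monotone densities bounded above and below, Hore, Wang and Ramdas [9] obtain expected regret $O(n^{1/3})$ and pathwise regret $O(\sqrt{n\log n})$. Here the leading constant is needed. It comes from Sparre Andersen's description of the concave majorant of a random walk [10], [11], in the spirit of the analysis of the Grenander estimator by Groeneboom and Pyke [12].

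Section II fixes notation and recalls the result on concave majorants. Section III gives a representation of the empirical robust KLD and states the main theorem. Section IV proves the two converses, and Section V concludes. The main theorem is proved in Appendix A.

## II. Preliminaries

### A. The Lévy ball and the robust KLD

Logarithms are natural, and a distribution is identified with its distribution function. Throughout, $P_0$ is a continuous distribution on $\mathbb R$ and $0<\delta<1$. Put

$$L(t)=\max\{0,P_0(t-\delta)-\delta\},\qquad U(t)=\min\{1,P_0(t+\delta)+\delta\}.$$

The Lévy ball of radius $\delta$ around $P_0$ is $\mathcal P_0=\{P:L\le P\le U\}$. The robust KLD is $D(\mu\|\mathcal P_0)=\inf_{P\in\mathcal P_0}D(\mu\|P)$. It is convex in $\mu$, weakly continuous, and at most $\log(1/\delta)$ [3, Theorem III.1, Lemmas A.3 and A.5].

We call the vertical sections $W(t)=[L(t),U(t)]$, $t\in[-\infty,\infty]$, the *windows*. They vary continuously with $t$, cover $[0,1]$, and have length at least $\delta$.

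A distribution belongs to $\mathcal P_0$ if and only if it is the law of a real random variable $X$ that can be coupled with a uniform variable $V$ on $[0,1]$ so that

$$V\in W(X).\tag{1}$$

Indeed, for $P\in\mathcal P_0$ the quantile transform $X=P^{-1}(V)$ satisfies $L(X)\le P(X-)\le V\le P(X)\le U(X)$. Conversely, under (1), $X\le t$ implies $V\le U(t)$, and $X>t$ implies $V\ge L(t)$.

We use the standard inequality

$$D(\mu\|Q)\ge\int\log f\,d\mu\qquad\text{for bounded } f\ge0\text{ with }\int f\,dQ\le1.\tag{2}$$

### B. Robust universal hypothesis testing

An i.i.d. sample $x^n$ with empirical distribution $\hat\mu_n$ comes either from some $P\in\mathcal P_0$ or from an unknown $P'\notin\mathcal P_0$. A test $\Omega$ rejects the null hypothesis with probability $\Omega(x^n)$. Its error probabilities are

$$\alpha_n(\Omega)=\sup_{P\in\mathcal P_0}\int\Omega\,dP^n,\qquad \beta_n(\Omega,P')=\int(1-\Omega)\,dP'^n .$$

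Write $T_n=nD(\hat\mu_n\|\mathcal P_0)$. The robust KLD test $\Lambda$ rejects when $T_n>n\eta$. Its acceptance region is $\Lambda_0=\{\mu:D(\mu\|\mathcal P_0)\le\eta\}$, and we put $D(\Lambda_0\|P')=\inf_{\mu\in\Lambda_0}D(\mu\|P')$.

### C. Concave majorants

A block of $k$ positive numbers with sum $x$ is said to have *size* $k$, *length* $x$ and *height* $g=k/x$. For $d\in(0,\infty)^r$, the vertices of the least concave majorant of $j\mapsto d_1+\dots+d_j$, $0\le j\le r$, cut $d$ into blocks called *faces*. Their heights increase from left to right. We record a face as the pair $(k,g)$.

For a measure $\nu$ on such pairs, let $\nu^*=\sum_{j\ge0}\nu^{\otimes j}/j!$, regarded as a measure on finite collections of pairs. For $\chi\ge0$ we have $\int\prod\chi(k,g)\,d\nu^*=\exp\int\chi\,d\nu$. If $\nu$ has finite mass $|\nu|$, the Poisson process with intensity $\nu$ has law $e^{-|\nu|}\nu^*$.

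Put $\omega_k=k^ke^{-k}/k!$. By Stirling's formula, $\omega_k\le(2\pi k)^{-1/2}$, and the ratio of the two sides tends to $1$.

**Lemma II.1** ([10], [11])**.** *Give each $(0,\infty)^r$, $r\ge0$, Lebesgue measure. The image of the sum of these measures under the map from $d$ to its collection of faces is $\lambda^*$, where*

$$\lambda(k,\cdot)=\frac{x^{k-1}}{k!}\,dx=\Big(\frac eg\Big)^k\omega_k\frac{dg}g .\tag{3}$$

This is a restatement of [11, Theorem 7]. For a walk with standard exponential steps, stopped at an independent time that equals $r$ with probability $(1-q)q^r$, that theorem says that the faces form a Poisson process with intensity $q^ke^{-x}x^{k-1}dx/k!$. Dividing both laws by $(1-q)\prod q^ke^{-x}$ gives the lemma.

## III. The Tail of the Empirical Robust KLD

### A. A representation by densities on the unit interval

For a bounded probability density $\varphi$, defined at every point of $[0,1]$, let

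$$H(\varphi)=\int_0^1\varphi\log\varphi\,du,\qquad \underline\varphi(t)=\inf_{u\in W(t)}\varphi(u).$$

The function $\underline\varphi$ is Borel, because its strict sublevel sets are unions of nondegenerate intervals.

**Definition 1.** A probability density $\varphi$ on $[0,1]$ is *admissible* if every $u\in[0,1]$ lies in a window on whose interior $\varphi\ge\varphi(u)$. The set of admissible densities is $\mathcal A$.

Three properties follow.

- Every $\varphi\in\mathcal A$ is at most $1/\delta$.
- If $u_1<u_2<u_3<u_1+\delta$, a window containing $u_2$ has $u_1$ or $u_3$ in its interior. Hence $\varphi(u_2)\le\max\{\varphi(u_1),\varphi(u_3)\}$. On any interval shorter than $\delta$, $\varphi$ is therefore *V-shaped*: first nonincreasing and then nondecreasing, with either part possibly empty. In particular, $\varphi$ has at most $4/\delta$ monotone pieces.
- By Helly's theorem, every sequence in $\mathcal A$ has a subsequence that converges everywhere. The limit is in $\mathcal A$, by bounded convergence and compactness of the family of windows.

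**Lemma III.1.**

1. *For every bounded density $\varphi$ and every $Q\in\mathcal P_0$, $\int\underline\varphi\,dQ\le1$. Hence $D(\mu\|\mathcal P_0)\ge\int\log\underline\varphi\,d\mu$ for all $\mu$.*
2. *For every sample there is $\varphi\in\mathcal A$ with $T_n=\sum_i\log\underline\varphi(x_i)=nH(\varphi)$.*

The lemma is a concrete case of the duality for reverse information projections [13], and its optimizer is a taut string (cf. [14]). We give a direct proof.

*Proof.* Under the coupling (1), $\underline\varphi(X)\le\varphi(V)$. Together with (2), this proves part 1.

For part 2, order the sample as $x_1\le\dots\le x_n$. Among intervals $[a_i,b_i]\subset W(x_i)$ with $b_i\le a_{i+1}$, choose a system that maximizes $\prod_i(b_i-a_i)$. The maximum is positive, since one may take $a_i=L(x_i)+(i-1)\delta/n$ and $b_i=a_i+\delta/n$. Put $f_i=1/(n(b_i-a_i))$. Let $\varphi(u)$ be the largest $f_i$ with $u\in[a_i,b_i]$, or $0$ if there is none. Then $\varphi$ is a density and $nH(\varphi)=\sum_i\log f_i$.

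We claim that $\varphi\ge f_i$ on $W(x_i)$. Let $j\ge i$ be maximal such that intervals $i,\dots,j$ abut and $f_i,\dots,f_j\ge f_i$. Suppose $b_j<U(x_i)$. Immediately to the right of $b_j$ there is either unused space or an interval longer than the $j$th. Moving this boundary slightly to the right is feasible, because $U(x_i)\le U(x_j)$, and it increases the product. Hence $b_j\ge U(x_i)$. The left side is symmetric. This proves the claim, which also gives $\varphi\in\mathcal A$.

Choose $t^*>x_n$ with $U(t^*)=1$. For $t<t^*$, let $Q(t)$ be the largest of $L(t)$ and the $b_i$ with $x_i\le t$. For $t\ge t^*$, let $Q(t)=1$. Then $Q\in\mathcal P_0$, and its mass at a sample value $x$ is at least $\sum_{i:x_i=x}(b_i-a_i)$. Applying Jensen's inequality within each group of ties, and then the claim and part 1, we get

$$T_n\le nD(\hat\mu_n\|Q)\le\sum_i\log f_i\le\sum_i\log\underline\varphi(x_i)\le T_n .\qquad∎$$

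The next lemma supplies the null distributions for the lower bound. A *frame* consists of points $0=c_0<\dots<c_p=1$ and real numbers $t_1,\dots,t_p$ with $W(t_j)\subset[c_{j-1},c_j]$. A density is *adapted* to the frame if, for each $j$, it is nondecreasing on $[c_{j-1},U(t_j)]$ and nonincreasing on $[L(t_j),c_j]$.

**Lemma III.2.** *For each frame there is a measurable $\xi:[0,1]\to\mathbb R$ such that $u\in W(\xi(u))$ and $\underline\varphi(\xi(u))=\varphi(u)$ for all $u$ and all adapted $\varphi$. In particular, adapted densities are admissible, and the law of $\xi(V)$ is in $\mathcal P_0$.*

*Proof.* Given $u$, take the first $j$ with $u\le c_j$. Let $\xi(u)$ be the point $t$ nearest to $t_j$ with $u\in W(t)$. If $u\in W(t_j)$, the window is $W(t_j)$. If $u<L(t_j)$, it lies in $[u,U(t_j)]$. If $u>U(t_j)$, it lies in $[L(t_j),u]$. In each case an adapted $\varphi$ attains its minimum over the window at $u$. ∎

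### B. The second-order term

For $\varphi\in\mathcal A$, define

$$S(\varphi)=\int_0^1\big|2(\sqrt\varphi)'\big|^{2/3}du=\int_{\{\varphi>0\}}\Big(\frac{\varphi'^2}{\varphi}\Big)^{1/3}du .$$

Derivatives are taken almost everywhere, so jumps do not contribute. Let

$$\kappa(\eta)=\frac32\sup\{S(\varphi):\varphi\in\mathcal A,\ H(\varphi)=\eta\}.\tag{4}$$

**Theorem III.3.** *Let $P_0$ be continuous and $0<\delta<1$.*

1. *For every $n\ge1/\delta$ and every $\eta>0$,*
$$\sup_{P\in\mathcal P_0}P^n(T_n>n\eta)\le\exp\{-n\eta+26\,(n/\delta^2)^{1/3}\}.$$
2. *If $0<\eta<\log(1/\delta)$, then $0<\kappa(\eta)<\infty$. For every sequence $\eta_n\to\eta$, with $P_0$ and $\delta$ fixed,*
$$\sup_{P\in\mathcal P_0}P^n(T_n>n\eta_n)=\exp\{-n\eta_n+\kappa(\eta)\,n^{1/3}+o(n^{1/3})\}.$$

The proof is in Appendix A. Its steps are as follows.

1. The maximized likelihood of a monotone intensity factors over the faces of a concave majorant. Lemma II.1 then bounds its integral (Lemma A.1).
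2. Applying this bound on cells of length about $\delta$ gives part 1 (Lemma A.2).
3. Applying it on fine cells, and using compactness of $\mathcal A$, gives the upper bound in part 2 (Lemma A.3).
4. The supremum in (4) can be approached by densities made of plateaus and smooth ramps (Lemma A.4).
5. For such a density, Lemma II.1 gives the volume of the samples whose faces follow the ramps. The plateaus absorb the fluctuations in the sample size and in the statistic at polynomial cost (Lemma A.5).

### C. Discussion

*Positivity of the constant.* Choose $\delta<u_0<u_1<e^{-\eta}$. Consider the continuous density that is constant on $[0,u_0]$, linear on $[u_0,u_1]$ and zero afterwards. It has $H\ge\log(1/u_1)>\eta$. Some mixture $\varphi_0$ of it with the uniform density therefore has $H(\varphi_0)=\eta$. This $\varphi_0$ is positive, has $S(\varphi_0)>0$, and is adapted to a frame with $p=1$ and $U(t_1)=u_0$. Thus $\kappa(\eta)>0$. For $\eta\ge\log(1/\delta)$ the test never rejects, so the theorem covers every nontrivial positive threshold.

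*Choice of the threshold.* By part 2, the smallest threshold for $D(\hat\mu_n\|\mathcal P_0)$ that gives worst-case type I error at most $e^{-n\eta}$ is $\eta+(\kappa(\eta)+o(1))n^{-2/3}$. On a finite alphabet, a correction of order $(\log n)/n$ suffices.

*Dependence on the radius.* The power of $\delta$ in part 1 cannot be improved. If $P_0$ has a bounded density, all windows have length $O(\delta)$. Fix a continuous symmetric unimodal density $\psi$ on $[0,1]$ with a flat top, $H(\psi)=\eta$ and $S(\psi)>0$. The density $\psi(Mu\bmod1)$ has $H=\eta$ and $S=M^{2/3}S(\psi)$. By Lemma III.2 it is admissible once each flat top contains a window, which allows integers $M$ of order $1/\delta$. For such $P_0$ and fixed $\eta$, $\kappa(\eta)$ is thus of exact order $\delta^{-2/3}$ as $\delta\to0$.

*Continuous null distributions.* The event $\{T_n>n\eta\}$ is open, by the continuity theorem of [3]. Continuous distributions are weakly dense in $\mathcal P_0$, as one sees by smoothing and then clipping to the band. The suprema in Theorem III.3 are therefore unchanged if $P$ is required to be continuous.

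*Related quantities.* The functional $S$ also governs the Hellinger loss of the Grenander estimator [15]. The weights $\omega_k$, together with a term $\frac32n^{1/3}$, occur in the lower bound on pattern redundancy in [16].

## IV. The Cost of Universality

### A. Review of the first-order result

Yang and Chen [3, Theorem IV.3] showed that $\Lambda$ has worst-case type I exponent $\eta$ and type II exponent $D(\Lambda_0\|P')$. They also showed that a test with a larger type I exponent cannot have a larger type II exponent, provided its rejection region is an open set of distributions that does not depend on $n$. These results leave open whether another test could avoid the factor found in Theorem III.3.

### B. Optimality at each sample size

**Theorem IV.1.** *Fix $n\ge1$ and $\eta>0$.*

1. *For every $P'$, $\beta_n(\Lambda,P')\le e^{-nD(\Lambda_0\|P')}$.*
2. *Suppose a test $\Omega$ satisfies $\beta_n(\Omega,P')\le C_ne^{-nD(\Lambda_0\|P')}$ for all $P'\notin\mathcal P_0$, with a finite $C_n$ that does not depend on $P'$. Then $\Omega(x^n)=1$ whenever $T_n>n\eta$.*

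*Consequently, for $0<\eta<\log(1/\delta)$, the least $\alpha_n(\Omega)$ among such tests is $\exp\{-n\eta+\kappa(\eta)n^{1/3}+o(n^{1/3})\}$.*

*Proof.* 1) This is Csiszár's argument for convex sets [17]. Assume $\beta_n(\Lambda,P')>0$. Let $Q_n$ be $P'^n$ conditioned on $\hat\mu_n\in\Lambda_0$, and let $\bar\mu$ be its common marginal. Averages of independent copies of $\hat\mu_n$ under $Q_n$ converge weakly to $\bar\mu$. Since $\Lambda_0$ is convex and closed, $\bar\mu\in\Lambda_0$. Therefore

$$-\log\beta_n(\Lambda,P')=D(Q_n\|P'^n)\ge nD(\bar\mu\|P')\ge nD(\Lambda_0\|P').$$

2) Fix a sample with $T_n>n\eta$, and let $f=\underline\varphi$ with $\varphi$ from part 2 of Lemma III.1. For $s>0$, define $dP_s'=f^sd\hat\mu_n/z_s$, where $z_s$ normalizes. If $\mu\in\Lambda_0$ and $\mu\ll P'_s$, then $\int\log f\,d\mu\le\eta$, so

$$D(\mu\|P'_s)=D(\mu\|\hat\mu_n)-s\int\log f\,d\mu+\log z_s\ge\log z_s-s\eta .$$

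Thus $D(\Lambda_0\|P'_s)\ge\log z_s-s\eta$. This is positive because $\log z_s\ge sT_n/n$, so $P'_s\notin\mathcal P_0$. The fixed sample has probability at least $n^{-n}z_s^{-n}e^{sT_n}$ under $P'_s$. Hence

$$C_n\ge(1-\Omega(x^n))\,n^{-n}e^{s(T_n-n\eta)}.$$

Letting $s\to\infty$ gives $\Omega(x^n)=1$. ∎

### C. A converse for continuous alternatives

The preceding proof uses discrete alternatives with extreme likelihood ratios. The next theorem shows that a loss of order $n^{1/3}$ remains near a single continuous alternative. Let $\beta_n^*(P')$ be the infimum of $\beta_n(\Omega,P')$ over tests with $\alpha_n(\Omega)\le e^{-n\eta}$. This is the best performance when $P'$ is known.

**Theorem IV.2.** *Let $0<\eta<\log(1/\delta)$. There are a continuous distribution $P_1$ and constants $c,C>0$ such that the following holds for all large $n$. If $\alpha_n(\Omega)\le\exp\{-n\eta+cn^{1/3}\}$, then some $P'\notin\mathcal P_0$ with $|dP'/dP_1-1|\le Cn^{-1/3}$ satisfies*

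$$\beta_n(\Omega,P')\ge e^{cn^{1/3}}\max\big\{\beta_n^*(P'),\ e^{-nD(\Lambda_0\|P')}\big\}.$$

*Proof.* We use a hypercube of perturbations, as in Assouad's method [18]. Take $\varphi_0,u_0,u_1,t_1$ from Section III-C, and let $-\gamma$ be the slope of $\varphi_0$ on $[u_0,u_1]$. Split this interval into $m$ cells of length $\Delta$. For $\sigma\in\{\pm1\}^m$, obtain $\varphi_\sigma$ from $\varphi_0$ by adding

$$\sigma_j\frac{\gamma\Delta}{2\pi}\sin\frac{2\pi(u-u_0)}\Delta$$

on the $j$th cell. Each $\varphi_\sigma$ is a nonincreasing density with the same range as $\varphi_0$. The perturbation has mean zero on each cell, so Taylor's formula gives $H(\varphi_\sigma)=\eta+O(m^{-2})$. If $\sigma$ and $\tau$ differ in $j$ places, then $\int\sqrt{\varphi_\sigma\varphi_\tau}\le1-c_1j/m^3$, with $c_1>0$ independent of $m$. Set

$$m=\lfloor(c_1n/2)^{1/3}\rfloor,\qquad r=2^{m/16}.$$

Let $P=\max\{L,\min\{U,G\}\}$, where $G$ is a continuous distribution function with $G(t_1)=1$. Then $P\in\mathcal P_0$ is continuous, and $f_\sigma:=\underline{\varphi_\sigma}=\varphi_\sigma\circ P$ is a density with respect to $P$. Write

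$$F_\sigma=\prod_if_\sigma(x_i),\qquad\bar F=2^{-m}\sum_\tau F_\tau,\qquad dQ_\sigma=F_\sigma\,dP^n .$$

Under $Q_\sigma$, $\log F_\sigma$ is a sum of uniformly bounded i.i.d. terms, with mean $n\eta+O(n^{1/3})$ and variance of order $n$. By the Berry–Esseen theorem, the event $re^{n\eta}\le F_\sigma\le r^2e^{n\eta}$ has probability at least $2c_2n^{-1/6}$ for some $c_2>0$, uniformly in $\sigma$. By Markov's inequality for $\sqrt{\bar F/F_\sigma}$,

$$Q_\sigma(\bar F>r^{-4}F_\sigma)\le r^22^{-m/2}\sum_\tau\Big(\int\sqrt{\varphi_\sigma\varphi_\tau}\Big)^n\le r^22^{-m/2}(1+e^{-2})^m\le r^{-2}.$$

So for large $n$ the event

$$A_\sigma=\{F_\sigma\ge re^{n\eta},\ \bar F\le r^{-2}e^{n\eta}\}$$

has $Q_\sigma(A_\sigma)\ge c_2n^{-1/6}$.

Suppose $\alpha_n(\Omega)\le re^{-n\eta}$. Then

$$2^{-m}\sum_\sigma\int_{A_\sigma}\Omega\,dQ_\sigma\le\int_{\{\bar F\le r^{-2}e^{n\eta}\}}\Omega\,\bar F\,dP^n\le r^{-1}.$$

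Hence some $\sigma$ has $\int_{A_\sigma}(1-\Omega)\,dQ_\sigma\ge c_2n^{-1/6}-r^{-1}\ge r^{-1/2}$. Put $z=\int\varphi_\sigma^2$ and $dP'=f_\sigma^2\,dP/z$. Then

$$\beta_n(\Omega,P')\ge z^{-n}\int_{A_\sigma}(1-\Omega)F_\sigma\,dQ_\sigma\ge r^{1/2}(e^\eta/z)^n .$$

By Lemma III.1, the test that rejects when $F_\sigma>e^{n\eta}$ has $\alpha_n\le e^{-n\eta}$. Its type II error at $P'$ is at most $(e^\eta/z)^n$, so $\beta_n^*(P')\le(e^\eta/z)^n$. For $\mu\in\Lambda_0$, inequality (2) with $f=z/f_\sigma$ gives $D(\mu\|P')\ge\log z-\eta$. Thus $e^{-nD(\Lambda_0\|P')}\le(e^\eta/z)^n$ as well.

Finally, $\log z\to\log\int\varphi_0^2$, which exceeds $\eta$ by Jensen's inequality, so $P'\notin\mathcal P_0$. Take $dP_1$ proportional to $(\varphi_0\circ P)^2dP$, and choose $c$ so that $e^{cn^{1/3}}\le r^{1/2}$ for large $n$. ∎

These results differ from the optimality theorem of [3] in three ways.

- The competing tests may be randomized and may depend on $n$, and no openness is required.
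- The type I error is controlled uniformly over the ball at finite $n$.
- The comparison is made at the scale $n^{1/3}$. Theorem IV.1 gives the exact constant. Theorem IV.2 gives only the order.

## V. Conclusion

For a Lévy ball around a continuous distribution and any nontrivial positive threshold, the worst-case type I error of the robust KLD test exceeds $e^{-n\eta}$ by the factor $\exp\{(\kappa(\eta)+o(1))n^{1/3}\}$. The constant is given by the variational problem (4), for which we do not have a closed form. No test that keeps the optimal type II bound uniformly over the alternatives has a smaller factor. The exponents of Hoeffding's finite-alphabet theory thus carry over to the Lévy ball, while its polynomial cost of universality does not.

## Appendix A: Proof of Theorem III.3

For a class $\mathcal G$ of nonnegative functions on $[0,\ell]$, define

$$Z(\mathcal G)=\sum_{r\ge0}\int_{0<y_1<\dots<y_r<\ell}\ \sup_{f\in\mathcal G}\Big[e^{-\int_0^\ell f}\prod_{i=1}^rf(y_i)\Big]dy .$$

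Integrals of suprema may be read as outer integrals. All the majorants used below are measurable.

**Lemma A.1.** *Let the functions in $\mathcal G$ take values in $[a,b]\subset[0,\infty)$. Put $p=1$ if all are nondecreasing or all are nonincreasing, and $p=2$ if they are only assumed V-shaped. Then for every $s>0$,*

$$\log Z(\mathcal G)\le s\ell+p\Big[\sqrt{2/s}\,(\sqrt b-\sqrt a)+\log(1+a/s)+\log(1+b/s)\Big].$$

*Proof.* The $r$ points cut $[0,\ell]$ into $r+1$ spacings. Pair each point in the nonincreasing part of $f$ with the spacing on its left. Pair each remaining point with the spacing on its right. On the spacing paired with $y_i$ we have $f\ge f(y_i)$. The $r$ paired spacings are distinct, have sum at most $\ell$, and serve as coordinates with Jacobian $1$. Summing over the numbers of points in the two parts gives $Z(\mathcal G)\le e^{s\ell}Y^p$, where

$$Y=\sum_{r\ge0}\int_{(0,\infty)^r}\ \max_{a\le v_1\le\dots\le v_r\le b}\ \prod_iv_ie^{-(v_i+s)d_i}\ \mathrm dd .$$

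Let $\bar d_i$ be the average of $d$ over the face containing $i$. The partial sums of $\bar d$ dominate those of $d$, and the totals agree. Summation by parts gives $\sum v_id_i\ge\sum v_i\bar d_i$. The integrand is therefore at most the product over the faces of

$$\chi(k,g)=e^{-sk/g}\max_{a\le v\le b}(ve^{-v/g})^k .$$

By Lemma II.1, $\log Y\le\int\chi\,d\lambda$.

For $g\in[a,b]$ the maximum equals $(g/e)^k$. Since $\sum_k\omega_ke^{-k\theta}\le(2\theta)^{-1/2}$, this range contributes

$$\int_a^b\sum_k\omega_ke^{-sk/g}\,\frac{dg}g\le\sqrt{2/s}\,(\sqrt b-\sqrt a).$$

For $g>b$ the maximum is attained at $v=b$. This range contributes at most

$$\sum_k\int_0^\infty b^ke^{-(b+s)x}\frac{x^{k-1}}{k!}\,dx=\log(1+b/s).$$

The range $g<a$ contributes at most $\log(1+a/s)$ in the same way. ∎

Let $V_1,\dots,V_n$ be i.i.d. uniform, and let $\mathcal C$ be a class of densities on $[0,1]$. Split $[0,1]$ into $m$ equal cells. Let $\mathcal G_j$ consist of the restrictions of members of $\mathcal C$ to cell $j$, with the argument rescaled so that the cell has length $n/m$. Then

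$$E\sup_{\varphi\in\mathcal C}\prod_i\varphi(V_i)\le\frac{n!\,e^n}{n^n}\prod_jZ(\mathcal G_j)\le e\sqrt n\prod_jZ(\mathcal G_j).\tag{5}$$

To see this, note that the ordered points $nV_i$ have density $n!/n^n$, and that $\exp\{n-\int_0^n\varphi(y/n)\,dy\}=1$. Maximize separately on each cell, and drop the requirement that the total number of points be $n$.

**Lemma A.2.** *If $n\delta\ge1$, then $E_Pe^{T_n}\le\exp\{26(n/\delta^2)^{1/3}\}$ for all $P\in\mathcal P_0$.*

*Proof.* By (1) and Lemma III.1, $e^{T_n}\le\sup_{\varphi\in\mathcal A}\prod_i\varphi(V_i)$. Take $m=\lfloor1/\delta\rfloor+1$, so that the cells have length in $[\delta/2,\delta)$.

Each $\varphi\in\mathcal A$ is V-shaped on each cell. Let $A_j$ be its supremum on cell $j$. By admissibility, $\delta A_j$ is at most the integral of $\varphi$ over cells $j-2,\dots,j+2$. The positive integers $b_j=\lfloor A_j\rfloor+1$ therefore satisfy $\sum b_j\le7/\delta$. There are at most $2^{7/\delta}$ such vectors, and each has $\sum\sqrt{b_j}\le\sqrt{14}/\delta$.

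Put $\rho=(n/\delta^2)^{1/3}\ge1/\delta$ and $s=(n\delta)^{-2/3}$, so that $sn=1/(\delta\sqrt s)=\rho$. For each vector $(b_j)$, apply (5) and Lemma A.1 with $a=0$ and $p=2$. Using $\log(1+y^2)\le y$ and $\log(e\sqrt n)\le\frac32\rho$, we obtain

$$\log E_Pe^{T_n}\le\Big[\tfrac32+7\log2+1+2(1+\sqrt2)\sqrt{14}\Big]\rho<26\rho .\qquad∎$$

Part 1 of the theorem follows by Markov's inequality. From now on, $0<\eta<\log(1/\delta)$ and $\eta_n\to\eta$. The letter $C$ denotes constants that depend only on $\delta$.

**Lemma A.3.** *Let $\bar\kappa=\limsup_n n^{-1/3}\big[n\eta_n+\log\sup_{P\in\mathcal P_0}P^n(T_n>n\eta_n)\big]$. Then $\bar\kappa\le\kappa(\eta)$.*

*Proof.* Fix $m>1/\delta$ and put

$$h_j(\varphi)=\Big|\sqrt{\varphi(j/m)}-\sqrt{\varphi((j-1)/m)}\Big|,\qquad S_m(\varphi)=\sum_{j=1}^m\big(4h_j(\varphi)^2/m\big)^{1/3}.$$

Let $\mathcal C_m=\{\varphi\in\mathcal A:|H(\varphi)-\eta|\le1/m\}$. By part 1 of the theorem, $P^n(T_n>n\eta+n/m)\le e^{-n\eta_n}$ for large $n$, uniformly over $\mathcal P_0$. Lemma III.1 and Markov's inequality then give

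$$\sup_{P\in\mathcal P_0}P^n(T_n>n\eta_n)\le e^{-n\eta_n}\Big(1+E\sup_{\varphi\in\mathcal C_m}\prod_i\varphi(V_i)\Big).$$

Divide $\mathcal C_m$ into classes according to the integers $\lfloor n\sqrt{\varphi(j/m)}\rfloor$, $0\le j\le m$, and according to whether $\varphi$ is nondecreasing, nonincreasing or neither on each closed cell. The number of classes is polynomial in $n$. Fix a class and a member $\varphi$ of it, and put $\ell=n/m$.

On a monotone cell, the square roots of all members of the class lie in an interval of length $h=h_j(\varphi)+2/n$. Lemma A.1 with $s=(4h^2\ell)^{1/3}/(2\ell)$ gives

$$\log Z(\mathcal G_j)\le\tfrac32(4h^2\ell)^{1/3}+O(\log n).$$

At most $8/\delta$ cells are not monotone. For these, take $a=0$, $b=1/\delta$, $p=2$ and $s=\ell^{-2/3}$ to get $\log Z(\mathcal G_j)\le C\ell^{1/3}+O(\log n)$. Now (5) yields

$$\bar\kappa\le\tfrac32\sup_{\mathcal C_m}S_m+Cm^{-1/3}.\tag{6}$$

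Two facts allow us to let $m\to\infty$. First, if $m$ divides $m'$, then

$$S_{m'}\le S_m+Cm^{-1/3}\quad\text{on }\mathcal A .\tag{7}$$

Indeed, by Hölder's inequality, subdividing a monotone cell does not increase its contribution. On any other cell $\sqrt\varphi$ has variation at most $2/\sqrt\delta$, so its subcells contribute at most $(16/(\delta m))^{1/3}$.

Second, $S_m(\varphi)\to S(\varphi)$ for each $\varphi\in\mathcal A$. We have $S_m(\varphi)=\int|2\zeta_m'|^{2/3}$, where $\zeta_m$ is the piecewise linear interpolant of $\sqrt\varphi$. The functions $\zeta_m'$ converge to $(\sqrt\varphi)'$ almost everywhere and are bounded in $L^1$. The integrands are thus bounded in $L^{3/2}$, hence uniformly integrable.

By (6), there are $\varphi_i\in\mathcal C_{2^i}$ with $\liminf_i\frac32S_{2^i}(\varphi_i)\ge\bar\kappa$. A subsequence converges everywhere to some $\varphi\in\mathcal A$, and $H(\varphi)=\eta$. For each large fixed dyadic $m$, (7) gives $\frac32S_m(\varphi)\ge\bar\kappa-Cm^{-1/3}$. Letting $m\to\infty$, we get $\bar\kappa\le\frac32S(\varphi)\le\kappa(\eta)$. ∎

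For the lower bound, call a positive density *simple* if $[0,1]$ splits into consecutive nondegenerate intervals $I_0,R_1,I_1,\dots,R_q,I_q$, with $q\ge1$, such that the following hold.

- On each *plateau* $I_j$, the density equals a constant $\pi_j$.
- On each closed *ramp* $R_j$, it is $C^1$, its values lie strictly between $\pi_{j-1}$ and $\pi_j$, and its derivative is nonzero with the sign of $\pi_j-\pi_{j-1}$.
- Each *peak*, meaning a plateau higher than its one or two neighboring plateaus, contains a window $W(t)$ with $t$ finite in its interior relative to $[0,1]$.

**Lemma A.4.** *If $\varphi\in\mathcal A$, $H(\varphi)=\eta$ and $S(\varphi)>0$, there are simple densities $\varphi_m$ with $H(\varphi_m)=\eta$ and $\liminf S(\varphi_m)\ge S(\varphi)$.*

*Proof.* For large $m$ and $0\le j\le m$, put

$$v_j=\frac1m+\sup\{\varphi(u):|u-j/m|\le2/m\}.$$

Interpolate linearly between the points $(j/m,v_j)$. Then reset the function to $v_j$ at distance less than $m^{-2}$ from $j/m$. The resulting function $\psi_m$ is positive and consists of plateaus and ramps as required.

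Let the grid point $j/m$ lie in a peak. By admissibility and compactness, some window $W$ within distance $2/m$ of $j/m$ has $\varphi\ge v_j-1/m$ on its interior. Every grid point $i/m$ at distance less than $2/m$ from $W$ has $v_i\ge v_j$. These indices, together with $j$, are consecutive, so they all belong to the peak. The peak therefore contains $W$ in its relative interior. By continuity, the same holds for a window with finite parameter.

We have $\psi_m\to\varphi$ boundedly and almost everywhere. At a differentiability point of $\varphi$ inside a monotone piece, the slope of the interpolant tends to $\varphi'$. The resetting affects a set of measure at most $2/m$. Hence $\psi_m'\to\varphi'$ in measure.

Since $S(\varphi)>0$, $\varphi$ is not almost everywhere constant on $\{\varphi>0\}$. So $H(\varphi^t/\int\varphi^t)$ is strictly increasing in $t>0$: its derivative is $t$ times the variance of $\log\varphi$ under that density. By bounded convergence and the intermediate value theorem, there are $t_m\to1$ such that $\varphi_m=\psi_m^{t_m}/\int\psi_m^{t_m}$ has $H(\varphi_m)=\eta$. These densities are simple. On $\{\varphi>0\}$, $\varphi_m'^2/\varphi_m\to\varphi'^2/\varphi$ in measure, and Fatou's lemma completes the proof. ∎

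**Lemma A.5.** *If $\varphi$ is simple and $H(\varphi)=\eta$, there is $P\in\mathcal P_0$, independent of $n$, with*

$$P^n(T_n>n\eta_n)\ge\exp\Big\{-n\eta_n+\big(\tfrac32S(\varphi)-o(1)\big)n^{1/3}\Big\}.$$

*Proof.* *Step 1: the null distribution.* Form a frame from one window in the relative interior of each peak and one interior point of the lowest plateau between each two successive peaks. Take $\xi$ from Lemma III.2, and let $P$ be the law of $\xi(V)$. For the sample $\xi(V_1),\dots,\xi(V_n)$, Lemma III.1 gives

$$T_n\ge\sum_{i=1}^n\log\tilde\varphi(V_i)\qquad\text{for every adapted density }\tilde\varphi .\tag{8}$$

Put $N=n+1$, and let $d$ be the vector of the $N$ spacings of the $V_i$, multiplied by $N$. It is uniform on the simplex $\sum d_i=N$. With any one coordinate omitted, this simplex has volume $N^n/n!\le e^N$.

*Step 2: faces on the ramps.* On a ramp $R$, define for $g=\varphi(u)$

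$$\theta(g)=\frac12\Big(\frac{|\varphi'(u)|}{Ng^2}\Big)^{2/3}.$$

This is of order $N^{-2/3}$, uniformly in $g$. Take independent Poisson processes $\Pi_R$ on $\{1,2,\dots\}\times\varphi(R)$, one for each ramp, with intensities $\nu_R=\omega_ke^{-k\theta(g)}dg/g$. As $\theta\to0$,

$$\sum_k\omega_ke^{-k\theta}\sim(2\theta)^{-1/2},\qquad\sum_kk\omega_ke^{-k\theta}\sim(2\theta)^{-3/2},\qquad\sum_kk^2\omega_ke^{-k\theta}=O(\theta^{-5/2}).$$

The first relation gives $\sum_R|\nu_R|\sim N^{1/3}S(\varphi)$. The other two show that, for bounded measurable $\chi$,

$$\frac1N\sum_{(k,g)\in\Pi_R}k\chi(g)\ \longrightarrow\ \int_R\varphi\,\chi(\varphi)\,du\tag{9}$$

in probability, since the mean converges and the variance is $O(N^{-1/3})$.

Choose a set $G_N$ of configurations, of probability at least $1/2$, on which (9) holds with a uniform error $o(1)$ for every ramp and for each of $\chi=1$, $1/g$, $\log g$ and $N^{2/3}\theta$. The last choice gives $\sum k\theta(g)\sim\frac12N^{1/3}S(\varphi)$ on $G_N$, where the sum is over all ramps.

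Let $\mathsf M$ be the product over the ramps of the measures $(\omega_k\,dg/g)^*$. The Poisson law has density $\exp\{-\sum_R|\nu_R|-\sum k\theta(g)\}$ with respect to $\mathsf M$. Hence

$$\mathsf M(G_N)\ge\exp\Big\{\big(\tfrac32S(\varphi)-o(1)\big)N^{1/3}\Big\}.\tag{10}$$

*Step 3: blocks on the plateaus.* Fix a configuration in $G_N$ and regard its points as faces. We add one block of size $k_j$ and length $\ell_j$ for each plateau. For $j\ne1$, put $k_j=\lfloor N\pi_j|I_j|\rfloor$ and leave $\ell_j$ free. Determine $k_1$ and $\ell_1$ by requiring that the total size and the total length, faces included, both equal $N$. Put

$$\Theta=\sum_{\text{faces}}k\log g+\sum_{j=0}^qk_j\log\frac{k_j}{\ell_j}.$$

At the point where $\ell_j=N|I_j|$ for all $j\neq1$, (9) gives, uniformly over $G_N$,

$$k_1=N\pi_1|I_1|+o(N),\qquad\ell_1=N|I_1|+o(N),\qquad\Theta=N\eta+o(N).$$

Within a small multiple of $N$ of this point, the partial derivatives of $\Theta$ are bounded, and $\partial\Theta/\partial\ell_0=k_1/\ell_1-k_0/\ell_0$ stays close to $\pi_1-\pi_0\ne0$. Moving $\ell_0$ by $o(N)$ therefore makes $\Theta=n\eta_n+2\log N$. For large $N$, the free lengths that satisfy

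$$\ell_j=N|I_j|+o(N)\ \text{ for all }j,\qquad\log N\le\Theta-n\eta_n\le3\log N\tag{11}$$

thus include a unit cube. Here $o(N)$ denotes an error bounded by one fixed sequence, common to all configurations in $G_N$.

Suppose $d$ is a concatenation of $2q+1$ blocks, in the order $I_0,R_1,\dots,I_q$, with the following properties. The plateau blocks have sizes $k_j$ and lengths satisfying (11). Each ramp block has the given faces, where the block of a falling ramp is read from right to left.

The faces and plateau blocks of $d$ correspond to subintervals of $[0,1]$, which we take to be closed on the right, with $0$ added to the first. Let $\tilde\varphi$ equal the corresponding height on each subinterval. Its integral is $\sum k/N=1$. Its plateaus differ from those of $\varphi$ by $o(1)$ in position and height. Its values on a ramp are monotone and lie in $\varphi(R)$. So $\tilde\varphi$ is adapted to the frame for large $N$, and (8) gives

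$$T_n\ge\Theta-\log\tilde\varphi(1)>n\eta_n .$$

*Step 4: the volume of these samples.* Omit one coordinate of the block for $I_1$. By Lemma II.1, integration over the ramp blocks, summed over their sizes, is integration against $\prod_{\text{faces}}(e/g)^k\,d\mathsf M$. A plateau block of size $k$, length $\ell$ and height $g$ contributes the factor

$$\frac{\ell^{k-1}}{(k-1)!}=g\,\omega_k\Big(\frac eg\Big)^k\ge\frac1N\Big(\frac eg\Big)^k$$

for large $N$, and the free lengths are integrated over (11). The product of $(e/g)^k$ over all faces and plateau blocks is $e^{N-\Theta}$. A vector $d$ is counted at most $(N+1)^{2q}$ times, once for each choice of block boundaries. Dividing by the volume of the simplex gives

$$P^n(T_n>n\eta_n)\ge(N+1)^{-2q}N^{-q-4}\,e^{-n\eta_n}\,\mathsf M(G_N).$$

The lemma follows from (10). ∎

By Section III-C, $\kappa(\eta)>0$, so the supremum in (4) may be restricted to densities with $S(\varphi)>0$. Lemmas A.4 and A.5 then give the lower bound in part 2 of the theorem. Together with Lemma A.2, they also give $\kappa(\eta)\le26\,\delta^{-2/3}$. Lemma A.3 gives the matching upper bound, which completes the proof of Theorem III.3.
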